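\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\QED}{\hfill QED}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\out}{\mathrm{out}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE Generating a Set of Popular Matchings with Ties\\[1mm]
Can Require Superpolynomially Many Switches}\\
\vspace{8mm}
{\large Claude. Autonomous unpublished manuscript}

\begin{quote}
{\bf Abstract}
This paper asks how many fixed exchanges (switches) are needed to move among
all the popular matchings of an instance with one-sided preference lists,
without leaving the set of popular matchings.
For strict lists, $n$ switches are known to suffice,
where $n$ is the number of applicants and posts.
We construct instances with ties of length two which require
$n^{\Omega(\log n/\log\log n)}$ switches.
We also show that $2^{\Order(\sqrt{n}\log^2 n)}$ switches suffice
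for every instance with ties.
\end{quote}
\end{center}

\section{Introduction}

In this paper, we show a limit on how explicitly a set of popular matchings
can be described when preference lists have ties.
Popularity goes back to G\"ardenfors~\cite{GARDENFORS},
and Abraham et al.~\cite{ABRAHAM} showed how to find a popular matching
under one-sided preferences.
For strict lists, McDermid and Irving~\cite{MCDERMID} described the whole set
by one popular matching and a list of at most $n$ switching paths and cycles,
where $n$ is the number of applicants and posts.
Two extensions to lists with ties are known.
Nasre~\cite{NASRE} generalized the switching graph,
which may then contain exponentially many switching paths and cycles.
Matsui and Hamaguchi~\cite{MATSUI} described the set by constraints,
namely a set of allowed pairs and a set of posts which must be matched.
Neither extension gives a short list of switches that generates the set.

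We prove that these characterizations cannot be improved to give such a list
of polynomial length.
There are instances with ties of length two in which
$n^{\Omega(\log n/\log\log n)}$ switches are needed,
even if we only ask that some listed switch be applicable to each popular matching.
The bound is unconditional, and the switches may be of any size
and may be chosen with full knowledge of the instance.
In the other direction, we use the characterization in~\cite{MATSUI} to show that
$2^{\Order(\sqrt{n}\log^2 n)}$ switches always suffice.

Our lower bound also holds for perfect matchings of bipartite graphs
of maximum degree three, where we know of no earlier superpolynomial bound.
Polynomially many switches suffice for planar bipartite graphs~\cite{FELSNER,PROPP}
and for chordal bipartite graphs~\cite{DYER}.
Counting perfect matchings is \#P-complete in the latter class~\cite{OKAMOTO},
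so hardness of counting, proved for popular matchings in~\cite{NASRE},
is no obstacle to a short list.
Recent papers~\cite{BOSKOVIC,KANG} study the length of the required switches,
rather than their number.
Markov bases for tables with structural zeros~\cite{AOKI} can be exponentially large,
but they must serve all margins at once.
Here a single set of matchings has to be connected,
and our upper bound shows that this makes a difference.

\section{Main Result}

An instance consists of a set $A$ of {\em applicants}, a set $P$ of {\em posts},
and, for each applicant, a ranking of some of the posts in which ties may occur.
Each list ends with a {\em last resort}, which is strictly worse than
the other posts on that list and belongs to no other list.
The {\em size} of the instance is $|A|+|P|$.
Let $E$ be the set of pairs $(a,p)$ such that $p$ is on the list of $a$.
A matching $M\subseteq E$ is {\em popular} if, for every matching $M'$,
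the applicants who prefer $M'$ do not outnumber those who prefer $M$.
As usual, an unmatched applicant is assigned her last resort,
so that all popular matchings are taken to be applicant-complete.

Let $f(a)$ be the set of first choices of $a$,
and let $G_1$ be the bipartite graph on $A\cup P$ with edge set
$E_1=\{(a,p)\mid p\in f(a)\}$.
Let $P_1$ be the set of posts covered by all maximum matchings of $G_1$,
and let $s(a)$ be the set of best posts for $a$ outside $P_1$.
We use two known characterizations.

\begin{Theorem}[{\rm Abraham et al.~\cite{ABRAHAM}}]\label{AIKM}
An applicant-complete matching $M$ is popular exactly when
$M\cap E_1$ is a maximum matching of $G_1$
and $M$ assigns each applicant $a$ a post in $f(a)\cup s(a)$.
\end{Theorem}

\begin{Theorem}[{\rm Matsui and Hamaguchi~\cite{MATSUI}}]\label{MH}
For an instance which has a popular matching, there are sets
$\widetilde{E}\subseteq E$ and $\widetilde{P}\subseteq P$ such that
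the popular matchings are exactly the applicant-complete matchings
which are contained in $\widetilde{E}$ and cover $\widetilde{P}$.
\end{Theorem}

A {\em switch} is any nonempty set $Q\subseteq E$.
It is {\em applicable} to a popular matching $M$ if the symmetric difference
$M\sd Q$ is again a popular matching.
A family of switches is {\em generating} if any popular matching can be
transformed into any other by a sequence of members of the family,
each applicable to the current matching.

For strict lists, every popular matching arises from a fixed one by applying
disjoint switching paths and cycles,
and there are at most $|P|$ such paths and cycles in all~\cite{MCDERMID}.
They form a generating family.
Our main result shows that the shortest possible ties destroy this property.

\begin{Theorem}\label{Lower}
There is a constant $c>0$ such that, for every sufficiently large $n$,
some instance of size at most $n$ has at least two popular matchings
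and satisfies the following.
\begin{itemize}
\item[\rm (i)] Each list consists of a unique first choice,
then one post or a tie of two posts, and then the last resort.
Each post is on at most three lists.
\item[\rm (ii)] Every family which contains an applicable switch
for each popular matching has at least $n^{c\log n/\log\log n}$ members.
In particular, this holds for every generating family.
\end{itemize}
\end{Theorem}

The next theorem shows that the bound cannot be raised to $2^{\Omega(n)}$.

\begin{Theorem}\label{Upper}
Every instance of size $n$ which has a popular matching
has a generating family with at most $2^{\Order(\sqrt{n}\log^2 n)}$ members.
\end{Theorem}

\section{Construction of an Instance}

The plan is as follows.
We build a 4-regular graph whose vertices are distributed among {\em sites}.
Choosing a permutation of $t$ elements at each site gives an Eulerian orientation
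of this graph, and thereby a popular matching.
A switch applicable to this matching must reverse a directed cycle.
We arrange that every directed cycle passes through $t/2$ sites in such a way that
the switch records the entire permutation chosen at each of them.
One switch then serves only a fraction of about $(t!)^{-t/2}$ of the choices,
while the graph has only $t^{\Order(t)}$ vertices.

Fix an integer $t\geq 3$ and put
\[
q=\binom{t}{2},\qquad r=4t^3,\qquad W=r^t .
\]
Let $d_1,\ldots,d_q\in\mathbb{Z}^t$ be the differences
$\mathbf{e}_i-\mathbf{e}_k$ $(i<k)$ of unit vectors, in any order.
Let $\Pi\subseteq\mathbb{Z}^t$ be the set of the $t!$ rearrangements of $(1,\ldots,t)$.
For $\pi\in\Pi$, the inner products $\pi\cdot d_j$ are nonzero,
and their signs determine $\pi$.

First, we define a graph called a {\em block}.
Put $X_0=\{1,\ldots,r\}^t$.
For $j=1,\ldots,q$, divide $X_{j-1}$ into its congruence classes modulo $\mathbb{Z}d_j$.
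List each class as $\xi_1,\ldots,\xi_k$ so that $\xi_{i+1}-\xi_i$
is a positive multiple of $d_j$, and put
\[
\xi^-=\xi_1-d_j,\qquad \xi^+=\xi_k+d_j .
\]
The points $\xi^{\pm}$ of all the classes are distinct and lie outside $X_{j-1}$.
Adding them to $X_{j-1}$ gives $X_j$.
The vertices of the block are the pairs $(\xi,j)$ with $1\leq j\leq q$
and $\xi\in X_{j-1}$.
We call $\xi$ the {\em position} and $j$ the {\em level} of the vertex.
The edges are supplied by the following paths, called {\em lines};
the order in which a line is written is its {\em forward} direction.
\begin{itemize}
\item For each $\xi\in X_0$, there is a {\em main line}
$(\xi,1),(\xi,2),\ldots,(\xi,q)$.
\item For each class at step $j$, there is a {\em side line of type $j$},
\[
(\xi^-,q),\ldots,(\xi^-,j+1),\;\;
(\xi_1,j),\ldots,(\xi_k,j),\;\;
(\xi^+,j+1),\ldots,(\xi^+,q).
\]
When $j=q$, the first and last groups are empty, and the line may be a single vertex.
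\end{itemize}
Each vertex $(\xi,j)$ lies on exactly two lines.
One is a side line of type $j$.
The other is the main line of $\xi$ if $\xi\in X_0$,
and otherwise the side line, of type less than $j$, for which $\xi$ was added.

A {\em gadget} consists of two disjoint copies of the block in which,
for each $\xi\in X_0$, the two copies of $(\xi,q)$ are joined by an edge.
The main line of $\xi$ in the first copy, this edge,
and the reversed main line of $\xi$ in the second copy
together form one main line of the gadget.
Thus a gadget has $W$ main lines, each with both ends at level $1$.
Each side line has both ends at level $q$.

An orientation of a gadget is a {\em $\pi$-orientation}, for $\pi\in\Pi$,
if the main lines are either all directed forward or all directed backward,
and each side line of type $j$ is directed forward when $\pi\cdot d_j>0$
and backward otherwise.
The {\em start} and the {\em finish} of a line refer to this direction.

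\begin{Lemma}\label{Gadget}
A gadget has at most $4qW$ vertices and at most $8r^{t-1}$ side lines of each type.
Every $\pi$-orientation has the following properties.
\begin{itemize}
\item[\rm (i)] There is no directed cycle.
\item[\rm (ii)] A directed path from the start of a line $L$ to the finish
of a line $L'$ visits all the levels $1,\ldots,q$,
provided that $L$ or $L'$ is a main line.
\end{itemize}
\end{Lemma}

\noindent
{\bf Proof.}
Each coordinate is nonzero in exactly $t-1$ of the vectors $d_j$.
Hence $X_q$ lies in a box with $\sigma=r+2t$ values in each coordinate.
Since $(\sigma/r)^t\leq\exp(2t^2/r)<2$, a block has at most $2qW$ vertices.
A class modulo $\mathbb{Z}(\mathbf{e}_i-\mathbf{e}_k)$ is determined by
the sum of the $i$th and $k$th coordinates together with the other $t-2$ coordinates.
So a block has at most $2\sigma^{t-1}\leq 4r^{t-1}$ side lines of each type.
Doubling these numbers gives the bounds for a gadget.

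(i) All the edges between the two copies have the same direction,
so a directed cycle would lie in one copy.
An edge which changes the position belongs to a side line, say of type $j$,
and in the forward direction it adds a positive multiple of $d_j$.
In a $\pi$-orientation, it therefore strictly increases $\pi\cdot\xi$.
Thus all the vertices of a directed cycle would have the same position $\xi$.
But the edges among these vertices form a single path,
joining $(\xi,j)$ to $(\xi,j+1)$ for consecutive values of $j$.

(ii) The path has an end at level $1$.
If $L$ or $L'$ is a side line, its other end is at level $q$.
If both are main lines, the start of $L$ and the finish of $L'$ lie in different copies,
and the path passes between the copies at level $q$.
The levels of adjacent vertices differ by at most one, and the claim follows.
\QED

\bigskip

Next, we construct a graph which tells us how to connect gadgets.
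We need regular graphs of large girth.

\begin{Theorem}[{\rm Erd\H{o}s and Sachs~\cite{ERDOS}}]\label{ES}
For all integers $\Delta,g\geq 3$, there is a $\Delta$-regular simple graph
of girth at least $g$ with at most $4\Delta^{g}$ vertices.
\end{Theorem}

\begin{Lemma}\label{Base}
There is a multigraph $B$ on a set $V$ of at most $4t^{6t}$ vertices,
with a partition of its edges into cycles $C(v,j)$ $(v\in V,\ 1\leq j\leq q)$,
such that
\mbox{\rm (i)}~$C(v,j)$ has length $t$ and contains $v$,
\mbox{\rm (ii)}~each vertex lies on exactly $qt$ of these cycles, and
\mbox{\rm (iii)}~every cycle of $B$ has length at least $t$.
\end{Lemma}

\noindent
{\bf Proof.}
Apply Theorem~\ref{ES} with $\Delta=qt\leq t^3$ and $g=2t$,
and take the bipartite double cover.
This is a $qt$-regular bipartite graph of girth at least $2t$,
whose sides $V$ and $V'$ have at most $4t^{6t}$ vertices each.
Split every vertex of $V'$ into $q$ vertices of degree $t$.
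We obtain a bipartite graph $I$ with sides $V$ and $\Lambda$,
still of girth at least $2t$.
If we also split each $v\in V$ into vertices $(v,1),\ldots,(v,q)$ of degree $t$,
the graph becomes $t$-regular and so has a perfect matching.
Let $\lambda(v,j)\in\Lambda$ be the partner of $(v,j)$ in this matching.
Let $C(v,j)$ be a cycle, made of new edges,
through the $t$ neighbors of $\lambda(v,j)$ in $I$,
and let $B$ be the union of these cycles.
Then (i) and (ii) hold.

Consider a cycle of $B$, possibly of length two, which is not one of the $C(v,j)$.
It divides into $k\geq 2$ maximal segments, each contained in one $C(v,j)$.
Replace each segment by the path of length two in $I$
which joins its ends through $\lambda(v,j)$.
The ends of a segment are distinct,
and consecutive segments use different vertices of $\Lambda$.
Hence we get a closed walk of length $2k$ in $I$
which never immediately retraces an edge.
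Such a walk contains a cycle, so $k\geq t$. This proves (iii).
\QED

\bigskip

Now we assemble the gadgets into a 4-regular multigraph $H$.
The elements of $V$ are the sites.
For each pair $(v,j)$ and each site $u\neq v$ on $C(v,j)$,
take a separate gadget $\Gamma(v,j,u)$, which is said to be {\em located at} $u$.
Exactly $q(t-1)$ gadgets are located at each site.
By Lemma~\ref{Gadget}, the number of side lines of type $j$ located at one site
is at most
\[
q(t-1)\cdot 8r^{t-1}\;\leq\;4t^3r^{t-1}\;=\;W .
\]
For each site and each type, number these side lines $1,2,\ldots$.
Also number the main lines of each gadget from $1$ to $W$.

Write $C(v,j)$ in cyclic order as $v,u_1,\ldots,u_{t-1}$,
and call this its forward direction.
For $k=1,\ldots,W$, form the {\em closed line} $(v,j,k)$ by concatenating cyclically,
each in its forward direction,
\begin{itemize}
\item the $k$th side line of type $j$ located at $v$, which is skipped if it does not exist, and
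\item the $k$th main lines of $\Gamma(v,j,u_1),\ldots,\Gamma(v,j,u_{t-1})$, in this order.
\end{itemize}
The new edges used for the concatenation are called {\em links}.
Let $H$ consist of all the gadgets and links.
It has no loops, its edges are partitioned into the closed lines,
and every vertex lies on exactly two closed lines.

A {\em state} is a vector $x=(x_v)_{v\in V}\in\Pi^V$.
Let $H_x$ be the orientation of $H$ in which the closed line $(v,j,k)$
is directed forward if $x_v\cdot d_j>0$, and backward otherwise.
On each gadget located at $u$, it induces an $x_u$-orientation.
We say that a cycle of $H$ {\em reads} a site $u$ if it visits all the levels
of some gadget located at $u$.

\begin{Lemma}\label{Reads}
For every state $x$, each directed cycle of $H_x$ reads at least $t/2$ sites.
\end{Lemma}

\noindent
{\bf Proof.}
Orient $B$ by directing $C(v,j)$ forward if $x_v\cdot d_j>0$, and backward otherwise.
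A link of the closed line $(v,j,k)$ corresponds to one edge of $C(v,j)$,
or to the two edges $u_{t-1}v$ and $vu_1$ if it skips the site $v$.
This correspondence preserves directions.
Moreover, if an edge of $B$ corresponds to a link,
then the link is attached to a main line located at one of the two ends of that edge.

Let $Z$ be a directed cycle of $H_x$.
By Lemma~\ref{Gadget}(i), it uses a link.
Its links, taken in order, give a closed directed walk in $B$.
This walk contains a directed cycle $C$,
which has length at least $t$ by Lemma~\ref{Base}(iii).

Take any edge of $C$ and a link of $Z$ to which it corresponds.
The link is attached to a main line of a gadget $\Gamma$
located at an end $u$ of this edge.
Links enter a gadget only at starts of lines and leave it only at finishes of lines.
Hence the part of $Z$ in $\Gamma$ between this link and the neighboring link of $Z$
is a path as in Lemma~\ref{Gadget}(ii), and $Z$ reads $u$.
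Thus every edge of $C$ has an end which is read by $Z$,
and there are at least $t/2$ such sites.
\QED

\bigskip

We turn $H$ into an instance of the popular matching problem.
Encoding Eulerian orientations by perfect matchings is a familiar device
(see~\cite{MIHAIL}); we need a version in which a change along one line
also records the direction of each line that it crosses.
There is a post $e$ for each edge $e$ of $H$,
and there are two posts $w'$ and $w''$ for each vertex $w$.
Let $e_1,e_2$ be the edges at $w$ on one of its closed lines,
and $e_3,e_4$ those on the other.
The vertex $w$ has four applicants, with the following lists:
\[
\begin{array}{llcll}
a(w,e_1): & e_1,\;\; w', & \qquad & a(w,e_3): & e_3,\;\; (w'\;\,w''),\\[1mm]
a(w,e_2): & e_2,\;\; w'', & & a(w,e_4): & e_4,\;\; (w'\;\,w'').
\end{array}
\]
Parentheses around two posts denote a tie, and last resorts are not shown.
Let $G'$ be the bipartite graph of the pairs shown.
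If $H$ has $h$ vertices, each side of $G'$ has $4h$ vertices,
and the instance has size $12h$.

Each edge of $H$ is the unique first choice of exactly two applicants.
Hence $P_1$ is the set of edges of $H$, and $s(a)$ is the set of second choices of $a$.
An applicant-complete matching of $G'$ is perfect, so it covers $P_1$.
By Theorem~\ref{AIKM},
{\em the popular matchings are exactly the perfect matchings of $G'$}.

A popular matching $N$ defines an orientation $H(N)$ of $H$,
in which $e$ leaves $w$ if $a(w,e)$ receives the post $e$.
Exactly two applicants of $w$ receive $w'$ and $w''$,
so every vertex has in-degree two and out-degree two.
For each state $x$, there is exactly one popular matching $M_x$ with $H(M_x)=H_x$.
Indeed, exactly one of $e_1,e_2$ enters $w$ in $H_x$,
and its applicant must receive her only second choice.
Exactly one of $e_3,e_4$ enters $w$,
and its applicant must receive the remaining one of $w',w''$.
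We call this last pair the {\em key pair} of $M_x$ at $w$.
Its applicant determines the direction of one closed line through $w$,
and its post determines the direction of the other.

\begin{Lemma}\label{Records}
Let $x$ be a state and $N\neq M_x$ a popular matching.
Then there is a set $T$ of at least $t/2$ sites such that
every state $y$ with $M_x\setminus N\subseteq M_y$ satisfies $y_u=x_u$ for all $u\in T$.
\end{Lemma}

\noindent
{\bf Proof.}
Let $F$ be the set of edges whose directions in $H_x$ and $H(N)$ differ.
It is nonempty by the uniqueness of $M_x$.
The two orientations have the same out-degrees,
so in $H_x$ equally many edges of $F$ enter and leave each vertex.
Hence $F$ contains a directed cycle $Z$ of $H_x$.
Let $T$ be the set of sites read by $Z$.
Lemma~\ref{Reads} gives $|T|\geq t/2$.

Suppose that $M_x\setminus N\subseteq M_y$.
We show that both closed lines through any vertex $w$ of $Z$
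have the same directions in $H_y$ as in $H_x$.
If $e\in F$, the pair of $M_x$ containing the post $e$ is not in $N$,
and so it is in $M_y$.
Thus the closed line containing $e$ has the same direction in $H_x$ and $H_y$.
This settles the case in which both closed lines have an edge of $F$ at $w$.

Otherwise, the edges of $F$ at $w$ are exactly $e_1,e_2$ or exactly $e_3,e_4$.
In the former case, $N$ gives the post of the key pair of $M_x$ at $w$
to $a(w,e_1)$ or $a(w,e_2)$.
In the latter case, $N$ gives the applicant of the key pair her first choice.
In both cases the key pair is not in $N$, so it belongs to $M_y$.
It is then also the key pair of $M_y$ at $w$, and both directions agree.

Let $u\in T$ and $1\leq j\leq q$.
The cycle $Z$ has a vertex of level $j$ located at $u$.
This vertex lies on a side line of type $j$, which is part of a closed line $(u,j,k)$.
Therefore $x_u\cdot d_j$ and $y_u\cdot d_j$ have the same sign.
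Since this holds for all $j$, we have $x_u=y_u$.
\QED

\bigskip

It remains to count the states served by one switch.

\smallskip
\noindent
{\bf Proof of Theorem~\ref{Lower}.}
The instance above satisfies (i).
It has at least two popular matchings, since distinct states give distinct
matchings $M_x$.

Let $Q$ be a switch applicable to some popular matching.
As a symmetric difference of two perfect matchings of $G'$,
it is a disjoint union of even cycles.
Fix one of these cycles, $Y$, and let $R_1$ and $R_2$ be its two perfect matchings.
Every popular matching to which $Q$ is applicable contains $R_1$ or $R_2$.
If $R_i\subseteq M_x$ for some state $x$,
then $N=M_x\sd Y$ is popular and $M_x\setminus N=R_i$.
By Lemma~\ref{Records}, at most $(t!)^{|V|-t/2}$ states $y$ satisfy $R_i\subseteq M_y$.
Consequently, $Q$ is applicable to at most a fraction $2(t!)^{-t/2}$
of the matchings $M_y$, and a family as in (ii) has at least
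\begin{equation}\label{bound}
\tfrac12\,(t!)^{t/2}
\end{equation}
members.

By Lemmas~\ref{Gadget} and~\ref{Base}, the size of the instance is
\[
12h\;\leq\;12\cdot 4t^{6t}\cdot q(t-1)\cdot 4qW
\;\leq\;48\,t^5\,4^t\,t^{9t},
\]
which is at most $t^{10t}$ for large $t$.
Given a large $n$, choose $t=\lfloor \ln n/(10\ln\ln n)\rfloor$.
Then $t^{10t}\leq n$, and the logarithm of~(\ref{bound}) is
$\Omega(t^2\log t)=\Omega(\log^2 n/\log\log n)$.
\QED

\section{A Generating Family of Subexponential Size}

We now consider an arbitrary instance of size $n$ which has a popular matching,
and take $\widetilde{E}$ and $\widetilde{P}$ from Theorem~\ref{MH}.
Let $\widehat{G}$ be the bipartite graph with sides $A\cup\{z\}$ and $P$,
where $z$ is a new vertex, and with edge set
$\widetilde{E}\cup\{(z,p)\mid p\in P\setminus\widetilde{P}\}$.
It has $\nu=n+1$ vertices.

A popular matching $M$ defines an orientation of $\widehat{G}$
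in which exactly one edge leaves each post.
This edge goes to the partner of the post, or to $z$ if the post is unmatched.
By Theorem~\ref{MH}, we obtain in this way exactly the orientations in which
each post has out-degree one, each applicant has in-degree one,
and $z$ has in-degree $|P|-|A|$.
So the popular matchings correspond bijectively to the orientations
with a prescribed vector of out-degrees.
Reversing a directed cycle $Y$ amounts to applying the switch $Y\cap E$.

We show that reversals of short cycles leave few equivalence classes.
The proof uses the standard techniques of ball growing
and recursion on sparse cuts (see~\cite{LEIGHTON}).
Put
\[
\varphi=\nu^{-1/2},\qquad
\rho=2\lceil\log_{1+\varphi}\nu\rceil=\Order(\sqrt{n}\log n).
\]
For a nonempty vertex set $U$ and $\beta\in\mathbb{Z}^U$,
let ${\cal D}(U,\beta)$ be the set of orientations of the induced subgraph
$\widehat{G}[U]$ with out-degree vector $\beta$.
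Two of them are {\em equivalent} if one is obtained from the other
by successively reversing directed cycles of length at most $4\rho+1$.

\begin{Lemma}\label{Classes}
If $\beta(p)\leq 1$ for every post $p\in U$, then ${\cal D}(U,\beta)$
has at most $\nu^{2\varphi|U|\log_2|U|}$ equivalence classes.
\end{Lemma}

\noindent
{\bf Proof.}
We use induction on $|U|$, and may assume that $|U|\geq 2$
and ${\cal D}(U,\beta)\neq\emptyset$.
The number $\out(X)$ of edges leaving a set $X\subseteq U$ equals
$\sum_{v\in X}\beta(v)$ minus the number of edges inside $X$.
So it is the same for all orientations in ${\cal D}(U,\beta)$.

First, suppose that some nonempty proper subset $X$ of $U$ satisfies
$\out(X)\leq\varphi k$, where $k=\min\{|X|,|U\setminus X|\}$.
There are at most $\nu^{2\varphi k}$ possibilities for the set of edges leaving $X$.
Once this set is fixed, the orientations are given by the pairs in
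${\cal D}(X,\beta')\times{\cal D}(U\setminus X,\beta'')$,
where the entries of $\beta'$ and $\beta''$ are at most those of $\beta$.
Two such orientations are equivalent whenever both of their restrictions are.
The claim follows from the induction hypothesis, because
\[
k+k\log_2k+(|U|-k)\log_2(|U|-k)\;\leq\;|U|\log_2|U| .
\]

Next, suppose that there is no such subset.
We show that there is only one class.
Take any orientation in ${\cal D}(U,\beta)$ and any $v,v'\in U$.
Let $S_i$ be the set of vertices reachable from $v$ in at most $i$ steps.
Since the graph is bipartite, $S_i\setminus S_{i-1}$ consists of posts
for every second $i\geq 1$.
For such an $i$, each edge leaving $S_i$ starts at one of these posts,
and each post has out-degree at most one.
If $|S_i|\leq|U|/2$, it follows that
\[
|S_i|-|S_{i-1}|\;\geq\;\out(S_i)\;>\;\varphi|S_{i-1}| .
\]
As $(1+\varphi)^{\rho/2}\geq\nu$, we must have $|S_\rho|>|U|/2$.
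Similarly, let $S'_i$ be the set of vertices which reach $v'$ in at most $i$ steps.
Each edge entering $S'_{i-1}$ starts in $S'_i\setminus S'_{i-1}$.
If this layer consists of posts and $|S'_i|\leq|U|/2$, then
\[
|S'_i|-|S'_{i-1}|\;\geq\;\out(U\setminus S'_{i-1})\;>\;\varphi|S'_{i-1}| .
\]
Hence $|S'_\rho|>|U|/2$ as well,
and there is a directed path of length at most $2\rho$ from $v$ to $v'$.

We now prove, by induction on $\ell$ and for all orientations in ${\cal D}(U,\beta)$
at once, that reversing a directed cycle $Z$ of length $\ell$ preserves the class.
We may assume $\ell\geq 4\rho+2$.
Choose $v,v'$ on $Z$ whose distance in the undirected cycle $Z$ is at least $2\rho+1$.
Take a directed path of length at most $2\rho$ from $v$ to $v'$,
and cut it at the vertices of $Z$.
By the triangle inequality, some piece $R$, say from $u$ to $u'$,
is shorter than both parts of $Z$ between $u$ and $u'$.
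In particular, $R$ is not an edge of $Z$, and it meets $Z$ only in its ends.
The path $R$ and the part of $Z$ from $u'$ to $u$ form a directed cycle
shorter than $Z$.
After this cycle is reversed, the reversed path $R$ and the part of $Z$
from $u$ to $u'$ form another directed cycle shorter than $Z$.
The net effect of the two reversals is to reverse $Z$,
which completes the induction on $\ell$.

Any two orientations with the same out-degrees differ by edge-disjoint directed cycles.
Thus all members of ${\cal D}(U,\beta)$ are equivalent.
\QED

\bigskip
\noindent
{\bf Proof of Theorem~\ref{Upper}.}
Take the switches $Y\cap E$ for all cycles $Y$ of $\widehat{G}$
of length at most $4\rho+1$.
There are at most $\nu^{4\rho+2}$ of them.
By Lemma~\ref{Classes}, the popular matchings fall into
$K\leq\nu^{2\sqrt{\nu}\log_2\nu}$ classes, each connected by these switches.
Choose representatives $M_1,\ldots,M_K$ of the classes
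and add the switches $M_1\sd M_i$ $(2\leq i\leq K)$.
The resulting family is generating and has at most
$2^{\Order(\sqrt{n}\log^2 n)}$ members.
\QED

\section{Discussions}

We have shown that ties of length two separate two ways of describing
a set of popular matchings.
The description by constraints in Theorem~\ref{MH} keeps its linear size,
while a description by a generating family of switches
can need $n^{\Omega(\log n/\log\log n)}$ members.
Since $G'$ has maximum degree three,
the same lower bound holds for perfect matchings of such bipartite graphs.

The optimization and enumeration methods in~\cite{MATSUI}
use no precomputed table of switches.
Theorem~\ref{Lower} shows that they cannot be replaced
by methods which move among popular matchings using such a table of polynomial size.
In any enumeration, the differences of consecutive popular matchings
form a generating family,
so in our instances superpolynomially many distinct differences must occur.
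Likewise, for any table of polynomial size, the proof shows that
a local search cannot make a single move from most of the matchings $M_x$.

Our two bounds do not match.
We do not know whether quasi-polynomially many switches always suffice,
or whether some instances require $2^{n^{\varepsilon}}$ switches
for a constant $\varepsilon>0$.

\begin{thebibliography}{99}

\bibitem{ABRAHAM}
D.~J. Abraham, R.~W. Irving, T.~Kavitha, and K.~Mehlhorn,
Popular matchings,
{\em SIAM J. Comput.}, 37 (2007), 1030--1045.

\bibitem{AOKI}
S.~Aoki and A.~Takemura,
Markov chain Monte Carlo exact tests for incomplete two-way contingency tables,
{\em J. Stat. Comput. Simul.}, 75 (2005), 787--812.

\bibitem{BOSKOVIC}
V.~Bo\v{s}kovi\'c,
Flip dynamics on perfect matchings beyond bipartite and planar graphs,
arXiv:2607.16101, 2026.

\bibitem{DYER}
M.~Dyer, M.~Jerrum, and H.~M\"uller,
On the switch Markov chain for perfect matchings,
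{\em J. ACM}, 64 (2017); arXiv:1501.07725.

\bibitem{ERDOS}
P.~Erd\H{o}s and H.~Sachs,
Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,
{\em Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe},
12 (1963), 251--257.

\bibitem{FELSNER}
S.~Felsner,
Lattice structures from planar graphs,
{\em Electron. J. Combin.}, 11 (2004), R15.

\bibitem{GARDENFORS}
P.~G\"ardenfors,
Match making: assignments based on bilateral preferences,
{\em Behavioral Science}, 20 (1975), 166--173.

\bibitem{KANG}
R.~J. Kang and C.~Legrand-Duchesne,
Dirac's theorem and the switch geometry of perfect matchings,
arXiv:2604.17911, 2026.

\bibitem{LEIGHTON}
T.~Leighton and S.~Rao,
Multicommodity max-flow min-cut theorems and their use in designing
approximation algorithms,
{\em J. ACM}, 46 (1999), 787--832.

\bibitem{MATSUI}
T.~Matsui and T.~Hamaguchi,
Characterizing a set of popular matchings defined by preference lists with ties,
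arXiv:1601.03458, 2016.

\bibitem{MCDERMID}
E.~McDermid and R.~W. Irving,
Popular matchings: structure and algorithms,
{\em J. Comb. Optim.}, 22 (2011), 339--358.

\bibitem{MIHAIL}
M.~Mihail and P.~Winkler,
On the number of Eulerian orientations of a graph,
{\em Algorithmica}, 16 (1996), 402--414.

\bibitem{NASRE}
M.~Nasre,
Popular matchings: structure and cheating strategies,
arXiv:1301.0902, 2013.

\bibitem{OKAMOTO}
Y.~Okamoto, R.~Uehara, and T.~Uno,
Counting the number of matchings in chordal and chordal bipartite graph classes,
{\em Proc. WG 2009}, 296--307.

\bibitem{PROPP}
J.~Propp,
Lattice structure for orientations of graphs,
arXiv:math/0209005, 2002.

\end{thebibliography}

\end{document}
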